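# First-Order Rate Loss on the Degraded Gaussian Relay Broadcast Channel with a Weak State Known at the Source: Bounds and Two Exact Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the physically degraded Gaussian partially cooperative relay broadcast channel with an additive i.i.d. Gaussian state of power $Q$, known non-causally at the source only. Zaidi and Vandendorpe gave an inner bound based on generalized dirty paper coding (GDPC). We ask how much of its loss relative to the state-free capacity region can be recovered as $Q\to0$, at boundary points where source and relay transmit coherently. At every such point, the smallest possible loss is of order exactly $Q$, and GDPC does not attain it to first order. We find the exact coefficient of $Q$ in two cases: 1) when the relay has no private message, and 2) when it has one and an explicit inequality holds, as it does for all small enough relay powers. In both cases GDPC loses more than necessary by an explicit factor, which can be arbitrarily large. When there is a private message, our code has the relay amplify and forward part of its noise, although the channel is degraded.

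## I. Introduction

In a partially cooperative relay broadcast channel (PC-RBC), a source sends a common message and two private messages, of rates $R_0,R_1,R_2$, to two destinations. Destination 1 also relays for destination 2. Liang and Veeravalli [2] found the capacity region under physically degraded Gaussian noise (the D-AWGN PC-RBC).

Zaidi and Vandendorpe [1] added a Gaussian state. Extending Costa's theorem [3], they showed that it costs nothing when source and relay both know it. When only the source knows it, they combined decode-and-forward (DF) with GDPC [4]. The resulting region generally falls short of the state-free one, which is the only outer bound in [1]. This leaves open how much of the shortfall is due to the code.

Later work treats the relay channel, that is, $R_1=0$. Partial DF is used in [5]. In [6], the source describes the state, or the desired relay input, ahead of time. The outer bound used in [6] for the Gaussian model with a single source input is the cut-set bound, which does not depend on $Q$. A smaller outer bound is stated in [5]. However, it leads there to the conclusion that the relay is useless as $Q\to\infty$ [5, Cor. 3], which the rate of [6, Thm. 5] contradicts. To our knowledge, the loss caused by a weak state has not been determined, even for $R_1=0$.

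We fix $R_1$, the powers and the noise levels, and let $Q\to0$. We assume that the state-free optimum is coherent: the source sends an amplitude $a_1>0$ in phase with the relay's amplitude $a_2$. Section II computes the loss of GDPC in $R_0+R_2$. Section III shows the following.

- For $R_1=0$, the first-order loss of GDPC can be divided by $1+a_1/a_2$, and by no more.
- For every $R_1>0$, it can be divided by strictly more than $1+a_1/a_2$, but not by more than a second explicit factor. That factor is attained under condition (7) below.

Our code selects the cooperation codeword according to the state of the next block, an idea of Gattegno et al. [7] (see also [6]). It also uses backward encoding [8], backward decoding [9], and a linear recursion resembling that of Schalkwijk and Kailath [10]. The new ingredient is a way to reach the state-free boundary with a partly analog relay. The converse uses Costa's concavity theorem [11] and Talagrand's inequality [12], which was applied to network converses in [13]. Its main new step is a coupling of two runs of the code, which rules out such analog relaying when $R_1=0$.

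Section IV contains two examples and Section V concludes. The longer proofs are in Section VI.

## II. D-AWGN Partially Cooperative RBC with a Weak State

### A. Model and state-free boundary

The channel is
$$Y_1=X_1+S+Z_1,\qquad Y_2=Y_1+X_2+Z_2'.$$
Here $S,Z_1,Z_2'$ are independent i.i.d. centered Gaussian sequences of variances $Q$, $N_1>0$ and $\Delta=N_2-N_1>0$. The source input is a function of the independent uniform messages $(W_0,W_1,W_2)$ and of the whole state sequence. The relay input $X_{2,i}$ is a function of $Y_1^{i-1}$. The inputs satisfy $\sum_i x_{j,i}^2\le nP_j$, with $P_j>0$. Destination $j$ decodes $(W_0,W_j)$ with vanishing average error probability.

Rates are in nats. For $0\le R_1<\frac12\log(1+P_1/N_1)$, let $C(Q,R_1)$ be the largest $R_0+R_2$ in the capacity region. Put
$$M_1=N_1e^{2R_1},\qquad M_2=M_1+\Delta,\qquad a_2=\sqrt{P_2}.$$
By [2],
$$C(0,R_1)=\max_{a_1\ge0}\ \min_{j=1,2}\ \tfrac12\log\frac{L_j}{M_j},\tag{1}$$
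where $L_1=P_1+N_1-a_1^2\ge M_1$ and $L_2=P_1+P_2+N_2+2a_1a_2$.

The maximizer is positive exactly when
$$P_2M_1<\Delta(P_1+N_1-M_1).\tag{2}$$
We call (2) the *coherent regime*. If the reverse strict inequality holds, ordinary dirty paper coding matched to the relay, as in [1], loses nothing for small $Q$.

**Definition 1.** Assume (2), and let $a_1$ be the maximizer in (1). Set
$$a=a_1+a_2,\qquad B=L_1-M_1,\qquad P=L_2-M_2=B+a^2,$$
$$w=\frac{B}{B+aa_1},\qquad \mu=\frac{w}{L_1},\qquad \lambda=\frac{wa_2}{a},$$
$$\kappa(v)=\frac{\mu^2a_1}{2}\Big(a_2-\frac{av}{B}\Big),\qquad v^*=\frac{P_2B}{P}.$$

Under (2), the two terms in (1) are equal, so $B/M_1=P/M_2$. Substitution gives
$$\frac{\lambda}{L_1}=\frac{\mu a_2}{a},\qquad \frac{1-\lambda}{L_2}=\frac{\mu a_1}{a},\qquad \lambda+(1-\lambda)\frac{M_1}{M_2}=w,\tag{3}$$
$$\kappa(v)=\frac{\mu^2}{2}\Big[\Big(\frac1w-1\Big)(B-v)-a_1^2\Big].\tag{4}$$

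The two terms in (1) have $a_1$-derivatives of opposite signs, which cancel under the weights $\lambda,1-\lambda$. Hence a small smooth perturbation of the terms changes (1), to first order, by the weighted average of their changes. In particular, (1) is smooth in $(P_1,R_1)$, with
$$\frac{\partial C(0,R_1)}{\partial P_1}=\frac\mu2,\qquad \frac{\partial C(0,R_1)}{\partial R_1}=-w.\tag{5}$$

All $O(\cdot)$ terms below refer to $Q\to0$. Their constants do not depend on the code or its length.

### B. The loss of GDPC

**Lemma 1.** Assume (2). The bound on $R_0+R_2$ in [1, Thm. 2], at private power $\gamma P_1=M_1-N_1$, equals $C(0,R_1)-\kappa_GQ+O(Q^2)$, where
$$\kappa_G=\tfrac12\mu^2a_1a.$$

*Proof.* In the notation of [1], write the cancellation power as $\rho\bar\gamma P_1=(1-q)^2Q$, with $q\in[0,1]$. Put $x=\beta\sqrt{\bar\rho\bar\gamma P_1}$ and $B'=\bar\rho\bar\gamma P_1-x^2$. The rates $r_1,r_2$ of [1] are the two terms of (1) with $a_1$ replaced by $x$, with $P_1$ increased by $(2q-1)Q$, and with $M_j$ multiplied by
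$$1+q^2Q\Big(\frac{\alpha^2}{B'}+\frac{(1-\alpha)^2}{M_j}\Big).$$
These factors are at least one, so the optimal $x$ tends to $a_1$. By (3), the optimum over $x$ is
$$C(0,R_1)+\frac Q2\Big[\mu(2q-1)-q^2\Big(\frac{\alpha^2}{B}+\frac{(1-\alpha)^2w}{M_1}\Big)\Big]+O(Q^2),$$
uniformly in $q,\alpha\in[0,1]$. The coefficient of $q^2$ has minimum $1/(B+M_1/w)$ over $\alpha$. The best $q$ is then $\mu(B+M_1/w)<1$, and the bracket equals $-\mu^2a_1a$. ∎

## III. Bounds on the First-Order Loss

### A. Inner bound

**Definition 2.** For $0\le g\le a$, let $F=B+g^2$ and $\tau=a_2/a$. Define $\epsilon\in[0,1)$, $\chi_g$ and $v_g$ by
$$\frac{\epsilon^2}{1-\epsilon^2}=\frac{M_1g^2}{BF},\qquad \chi_g=\frac{\tau B}{M_1}\,\frac{\epsilon}{1-\epsilon},\qquad v_g=\frac{\tau^2Bg^2}{F}.$$

Both $\chi_g$ and $v_g$ increase strictly and continuously from $0$, and $v_a=v^*$. The next lemma holds for every $Q>0$ and is proved in Section VI-A.

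**Lemma 2.** Take a nominal pair $(P_1',R_1')$ satisfying (2), and compute all the above parameters from it. Choose $g\in[0,a]$, $r\in(0,1)$ and $t>0$, and put $Q_r=(1-r^2)Q$ and $\sigma_\pm=M_1(1\pm\chi_g)^2$. Suppose that $\chi_g<1$, that $\sigma(1-t^2Q_r\sigma)>N_1$ for all $\sigma\in[\sigma_-,\sigma_+]$, and that
$$P_1>P_1'+Q-2r\sqrt{Q(B+a_1^2-v_g)}-2tQ_r(M_1+v_g).$$
Then the following rates are achievable with powers $(P_1,P_2)$:
$$R_1<R_1'-\frac{t^2Q_r(M_1+v_g)}{2(1-t^2Q_r\sigma_+)},\qquad R_0+R_2<\frac12\log\frac{L_1(1-r^2)}{M_1}.$$

**Theorem 1.** Assume (2), and fix $g\in[0,a]$ with $g=0$ or $\chi_g<1-e^{-R_1}$. Then
$$C(Q,R_1)\ge C(0,R_1)-\kappa(v_g)Q-O(Q^2).$$

*Proof.* Using the parameters of the target pair $(P_1,R_1)$, choose
$$r=\mu\sqrt{Q(B+a_1^2-v_g)},\qquad t=1/L_1,$$
$$R_1'=R_1+\tfrac12t^2Q(M_1+v_g)+c_0Q^2,$$
$$P_1'=P_1-Q+2\mu Q(B+a_1^2-v_g)+2tQ(M_1+v_g)-c_0Q^2.$$
Keep $g/a$ fixed when passing to the nominal pair. All parameters then change by $O(Q)$. So for a large constant $c_0$ and small $Q$, the conditions of Lemma 2 on $P_1$ and $R_1$ hold. The condition on $\sigma$ follows from $M_1(1-\chi_g)^2>N_1$ if $g>0$, and from the choice of $R_1'$ if $g=0$.

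By (5) and $wt=\mu$, the resulting rate is
$$C(0,R_1)-\frac Q2\Big[\mu-\mu^2(B+a_1^2-v_g)-\mu t(M_1+v_g)\Big]+O(Q^2).$$
Since $\mu-\mu t(M_1+v_g)=\mu^2(B-v_g)/w$, the bracket equals $2\kappa(v_g)$ by (4). ∎

To see why the scheme gains, regard $A=X_1+S$ as the source input. The state then appears only in the power constraint, and the source saves power by correlating $A$ with $S$. It pays for this correlation in binning rate. One nat of binning costs one nat of $R_0+R_2$ in the layer decoded by destination 2. By (5), it costs only $w<1$ nats in the private layer. Analog forwarding moves power $v_g$ from the first layer to the second without leaving the state-free boundary.

### B. Outer bound

Let $W=(W_0,W_2)$. Call a code of length $n$ *good* if
$$\tfrac1nI(W;Y_2^n)\ge C(Q,R_1)-Q^2,\qquad \tfrac1nI(W_1;Y_1^n)\ge R_1-Q^2.$$
Good codes exist by Fano's inequality. Let $G$ be $Y_1^n+X_2^n$ plus independent white Gaussian noise of variance $s=Q^{-1/2}$, and define
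$$v=\tfrac1n\,\mathbb E\big|X_2^n-\mathbb E[X_2^n\mid W,G]\big|^2.\tag{6}$$
This is the relay power left unexplained by the messages of destination 2 and a very noisy copy of its output. The next two lemmas are proved in Sections VI-B and VI-C.

**Lemma 3.** Under (2), every good code satisfies
$$C(0,R_1)-C(Q,R_1)\ge\kappa(v)Q-O(Q^{5/4}).$$

**Lemma 4.** Under (2), every good code satisfies $v\le v^*+O(Q^{1/4})$. If $R_1=0$, then $v=O(Q^{1/6})$.

**Theorem 2.** Assume (2). Then
$$C(Q,R_1)\le C(0,R_1)-\kappa(v^*)Q+O(Q^{5/4}),$$
and $C(Q,R_1)<C(0,R_1)$ for every $Q>0$. If $R_1=0$, then also
$$C(Q,0)\le C(0,0)-\kappa(0)Q+O(Q^{7/6}).$$

*Proof.* The function $\kappa$ is affine and decreasing, so Lemmas 3 and 4 give both displays. Since $P>aa_2$, we have $\kappa(v^*)=\kappa(0)(1-aa_2/P)>0$. This gives the strict inequality for small $Q$.

It extends to all $Q$ because $C(Q,R_1)$ is nonincreasing in $Q$. Indeed, split a stronger state into $S$ and an independent Gaussian remainder. Given a code for the stronger state, fix a value of the remainder whose conditional error probability is at most the average. All three nodes can simulate that value. ∎

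### C. Where the bounds meet

**Theorem 3.** Assume (2). Let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of $[C(0,R_1)-C(Q,R_1)]/Q$ as $Q\to0$.

(a) If $R_1=0$, then $\kappa_-=\kappa_+=\kappa(0)=\frac12\mu^2a_1a_2$.

(b) If $R_1>0$, then $0<\kappa(v^*)\le\kappa_-\le\kappa_+<\kappa(0)$.

(c) If
$$\frac{a_2}{P}\Big(a+\sqrt{a^2+BP/M_1}\Big)\le1-e^{-R_1},\tag{7}$$
then $\kappa_-=\kappa_+=\kappa(v^*)=\frac12\mu^2a_1a_2\,(1-aa_2/P)$.

*Proof.* Theorem 2 gives the lower bounds. For the upper bounds, apply Theorem 1 with $g=0$ in (a), and with a small $g>0$ in (b). The left side of (7) equals $\chi_a$. So in (c) every $g<a$ is admissible, and we let $g\uparrow a$. ∎

*Remark 1:* The ratio of the first-order loss of GDPC to the optimal one is
$$1+\frac{a_1}{a_2}\quad\text{in case (a)},\qquad \frac{1+a_1/a_2}{1-aa_2/P}\quad\text{in case (c)}.$$
Let $P_2\to0$ with the other channel parameters and $R_1$ fixed. Then $a_1^2\to\Delta(P_1+N_1-M_1)/M_2>0$. Condition (2) eventually holds, and so does (7) if $R_1>0$. Both ratios are therefore unbounded.

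*Remark 2:* The private message changes the structure of good codes. Under (2), as $Q\to0$, the quantity $v$ in (6) tends to $0$ when $R_1=0$. When $R_1>0$, Theorem 1 and Lemma 3 force it to stay bounded away from $0$. Under (7) it tends to $v^*$.

## IV. Numerical Example

First take $P_1=P_2=N_2=1$, $N_1=0.1$ and $R_1=0$. Then $a_1=0.8$, $B=0.36$ and $\mu=10/23$.

Next take $P_1=20$, $P_2=N_1=1$, $N_2=9$ and $R_1=\log2$. Then $M_1=4$, $a_1=3$, $B=8$, $P=24$ and $\mu=1/30$. Both sides of (7) equal $1/2$.

The table gives the first-order loss in nats per unit of $Q$.

| | GDPC [1] | Theorem 1 with $g=0$ | Optimal | GDPC / optimal |
|---|---|---|---|---|
| First example | $72/529$ | $40/529$ | $40/529$ | $1.8$ |
| Second example | $1/150$ | $1/600$ | $1/720$ | $4.8$ |

## V. Concluding Remarks

In the coherent regime, a state unknown to the relay always costs rate, and a weak state costs strictly less than GDPC suggests. For the degraded relay channel, DF with a cooperation codeword matched to the next block's state is optimal to first order. With a private message, analog forwarding does strictly better than that scheme.

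We have not found the coefficient when $R_1>0$ and (7) fails. There it lies between $\kappa(v^*)$ and the best value given by Theorem 1. We also do not determine the capacity at any fixed $Q>0$ in the coherent regime.

## VI. Proofs of Lemmas 2–4

### A. Proof of Lemma 2

All parameters here are the nominal ones. For $x,y\in\mathbb R^n$, *power* means $|x|^2/n$ and *inner product* means $x\cdot y/n$. Limits are in probability as $n\to\infty$. A finite family is *asymptotically orthogonal* (a.o.) if its powers converge and the inner products of distinct members tend to $0$.

Put $\iota(r)=-\frac12\log(1-r^2)$. A uniform point on a sphere has cosine at least $r$ with a given vector with probability $e^{-n\iota(r)+o(n)}$ [14]. We use two consequences.

- *Selection.* A list of independent uniform points, of rate above $\iota(r)$, contains such a point with high probability. The first one has cosine tending to $r$, and its component orthogonal to the given vector has a uniform direction.
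- *Decoding.* Suppose the true codeword's cosine with the observation tends to $r'>0$. Then threshold decoding succeeds for a spherical codebook of rate below $\iota(r')$. This remains true after selection. Given the selected indices and all transmitted signals, each unused codeword is uniform, conditioned at most on a rejection event of probability at least $1/2$. So the union bound at most doubles.

We analyze each decoding step with all earlier decisions replaced by the true indices. This suffices to bound the probability of a first error.

*Random codebook generation.* Use blocks $0,\dots,k$, each of length $n$. Choose $R'$ with
$$R_0+R_2+\iota(r)<R'<\tfrac12\log(L_1/M_1).$$
For $1\le b\le k-1$, an index $m_b$ takes $e^{nR'}$ values. These are split into equal bins, one for each value of the $b$-th message pair for destination 2. Draw the following independently, with all vectors uniform on spheres:

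- $V_1,\dots,V_k$ of power $a^2-g^2$, $U_k$ of power $F$, and $S_0^\circ,S_1^\circ$ of power $Q_r$;
- for each $1\le b\le k-1$ and each $m$, a vector $D_b(m)$ of power $(1-\epsilon^2)F$ and a Haar orthogonal matrix $O_{b+1}(m)$.

Write $D_b=D_b(m_b)$ and $O_b=O_b(m_{b-1})$. Set $V_0=D_0=0$ and $O_0=O_1=I$.

*Encoding for destination 2.* Define
$$U_{b}=D_{b}+\epsilon U_{b+1}\quad(1\le b<k),$$
$$A_b^c=(1-\tau)V_b+(1-\tau g^2/F)U_b\quad(1\le b\le k),\qquad A_0^c=\frac{\epsilon U_1}{1-\epsilon^2}.$$
The source proceeds through $b=k,\dots,2$. At step $b$ it already knows $A_b^c$. It takes as $m_{b-1}$ the first index $m$ in the required bin for which $O_b(m)^{\mathsf T}S_b$ has cosine at least $r$ with $A_b^c$, where $S_b$ is the state in block $b$. Let $S_b^\circ$ be the component of $O_b^{\mathsf T}S_b$ orthogonal to $A_b^c$. Its power tends to $Q_r$.

Reveal the vectors in the order in which they are used. Each has a conditionally uniform direction in $\mathbb R^n$ or in a hyperplane. Hence the $V_b$, $D_b$, $S_b^\circ$ and $U_k$ are a.o. For $b\ge1$, the powers of $U_b$ and $A_b^c$ therefore tend to $F$ and $B+a_1^2-v_g$.

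*Encoding the private message.* Let $\Gamma$ be the lower triangular matrix of order $k+1$ with ones on the diagonal and $-\tau(B/M_1)\epsilon^l$ on the $l$-th subdiagonal. Put $\Sigma=M_1\Gamma\Gamma^{\mathsf T}$. Since $\|\Gamma-I\|_{\rm op}\le\chi_g$, its eigenvalues $\sigma_j$ lie in $[\sigma_-,\sigma_+]$. Moreover,
$$\det\Sigma=M_1^{k+1},\qquad \Sigma_{bb}=M_1+v_g(1-\epsilon^{2b}).\tag{8}$$

Transform $(S_0^\circ,\dots,S_k^\circ)$ across blocks to an orthonormal eigenbasis of $\Sigma$, obtaining vectors $\tilde S_j$. In mode $j$, use Costa's code [3] against the interference $J_j=t\sigma_j\tilde S_j$, with parameters
$$q_j=t^2\sigma_j^2Q_r,\qquad p_j=\sigma_j-q_j-N_1>0,\qquad\alpha_j=\frac{p_j}{p_j+N_1}.$$
That is, draw a binned spherical codebook of power $p_j+\alpha_j^2q_j$. In the bin indexed by the $j$-th part of $W_1$, select the first word whose cosine with $J_j$ is at least $\alpha_j\sqrt{q_j/(p_j+\alpha_j^2q_j)}$. Write this word as $X_j'+\alpha_jJ_j$. Then $X_j'$ has limiting power $p_j$ and joins the a.o. family.

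Transform the vectors $X_j'+J_j$ back across blocks to obtain $A_0^p,\dots,A_k^p$. In block $b$ the source sends
$$X_{1,b}=O_b(A_b^c+A_b^p)-S_b.$$

The rotated channel noises also join the a.o. family. So the vectors $E_b=A_b^p+O_b^{\mathsf T}Z_{1,b}$ have limiting Gram matrix $\Sigma$. Consequently, the vectors $H_b=(\Gamma^{-1}E)_b$ have limiting power $M_1$ and form an a.o. family with the $V_b$, $D_b$ and $U_k$.

*Relaying.* Let $c=B/(M_1(1-\epsilon^2))$, so that $c\epsilon^2=g^2/F$ and $c=g^2/F+B/M_1$. Start from $\Pi_0=0$. In block $b$ the relay knows $O_b$ and sends $\tau O_b(V_b+\Pi_b)$. It then computes
$$T_b=O_b^{\mathsf T}(Y_{1,b}+X_{2,b}),\qquad \Xi_b=\Pi_b+\frac B{M_1}(T_b-V_b).$$
If $1\le b<k$, it decodes $m_b$ from $\Xi_b$. For $b<k$, it sets $\Pi_{b+1}=\epsilon(\Xi_b-cD_b)$.

Induction on $b$, using $E=\Gamma H$, gives for $b\ge1$
$$\Pi_b=\frac{g^2}FU_b+\frac B{M_1}\sum_{l=1}^b\epsilon^lH_{b-l},\qquad T_b=V_b+U_b+H_b,$$
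$$\Xi_b=cU_b+\frac B{M_1}\sum_{l=0}^b\epsilon^lH_{b-l}.$$

*Decoding.*

1. The noise term in $\Xi_b$ has limiting power at most $cB$. So the limiting cosine $r'$ between $D_b$ and $\Xi_b$ satisfies
$$1-r'^2\le\frac{c^2\epsilon^2F+cB}{c^2F+cB}=\frac{M_1}{L_1}.$$
Hence the relay recovers $m_b$.

2. Destination 2 proceeds through $b=k,\dots,2$. At step $b$ it knows $V_b+U_b$, whose power tends to $P$. The words $O_b(m)(V_b+U_b)$ form a spherical codebook. The true word is received with an a.o. noise of power $M_1+\Delta=M_2$. Since $L_2/M_2=L_1/M_1$, it recovers $m_{b-1}$.

3. After block $k$, the relay knows every $A_b^c$, hence every $E_b$. In mode $j$ it sees $X_j'+J_j$ plus an a.o. noise of power $N_1$. The selection and decoding exponents are the two Gaussian mutual informations in [3], whose difference is $\frac12\log(1+p_j/N_1)$. By (8), the private rate per block is
$$R_1'+\frac1{2(k+1)}\sum_j\log(1-t^2Q_r\sigma_j)\ \ge\ R_1'-\frac{t^2Q_r(M_1+v_g)}{2(1-t^2Q_r\sigma_+)}.$$

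*Powers.* The relay is silent in block $0$. In each other block its limiting power is at most
$$\tau^2\big(a^2-g^2+g^4/F+Bg^2/F\big)=P_2.$$
In block $b\ge2$, the source's power tends to
$$B+a_1^2-v_g+\Sigma_{bb}-N_1+Q-2r\sqrt{Q(B+a_1^2-v_g)}-2tQ_r\Sigma_{bb}.$$
In blocks $0$ and $1$ it is bounded independently of $k$. We have $P_1'=B+a_1^2+M_1-N_1$, so by (8) the average is below $P_1$ for large $k$.

Let each transmitter fall silent if its next symbol would exceed its energy budget. This happens with vanishing probability. Letting $n\to\infty$ and then $k\to\infty$ proves the lemma. ∎

### B. Proof of Lemma 3

We drop the superscript $n$. Write $\|X\|^2=\mathbb E|X|^2/n$, with associated inner product $\langle\cdot,\cdot\rangle$. Put $\bar h=h/n$, $\bar I=I/n$ and $\phi(x)=\frac12\log(2\pi ex)$. The entropy power is $\mathsf N(X)=\phi^{-1}(\bar h(X))$.

Let $X$ have a finite second moment, and let $Z^{(t)}\sim\mathcal N(0,tI)$ be independent of it. We use four facts.

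**(F1)** $\mathsf N(X+Z^{(t)})\ge\mathsf N(X)+t$, also for conditional entropies [15]. Moreover, $t\mapsto\mathsf N(X+Z^{(t)})$ is concave [11].

**(F2)** $\|\mathbb E[Z^{(t)}\mid X+Z^{(t)}]\|^2\ge t^2/\mathsf N(X+Z^{(t)})$. This is Stam's inequality between Fisher information and entropy power [15], because the conditional mean equals $-t$ times the score.

**(F3)** $X$ can be coupled with $X^*\sim\mathcal N(x_0,NI)$ so that $\mathbb E|X-X^*|^2\le2N\,D(P_X\|P_{X^*})$ [12]. The coupling uses successive conditional quantiles, so it is measurable in any conditioning variables.

**(F4)** Let $\mathcal F_i$ be $\sigma$-fields and $\eta\ge0$, with $\frac1n\sum_ih(X_i|\mathcal F_i)\ge\phi(\ell)-\eta$. Put $\hat X_i=\mathbb E[X_i|\mathcal F_i]$. If each $p_i$ is $\mathcal F_i$-measurable and $\|X-p\|^2\le\ell+\eta$, then $\|p-\hat X\|^2\le(1+2\ell)\eta$.

To prove (F4), note that the Gaussian entropy bound gives $\|X-\hat X\|^2\ge\ell e^{-2\eta}$, and that $\|p-\hat X\|^2=\|X-p\|^2-\|X-\hat X\|^2$.

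Fix a good code, and define
$$A=X_1+S,\qquad T=Y_1+X_2,\qquad K_i=\mathbb E[Y_{1,i}|Y_1^{i-1}],\qquad\Omega=(W,G),\qquad\theta=a_1/a_2.$$
The map $Y_1\mapsto T$ shifts each coordinate by a function of the earlier ones. It is therefore a volume-preserving bijection, and $T^{i}$ and $Y_1^i$ determine each other. In particular, $T$ and $Y_1$ have the same entropy under any conditioning.

Let $\Lambda=C(0,R_1)-\bar I(W;Y_2)$. Theorem 1 gives $\Lambda\le O(Q)$. Define the excess entropies
$$u_1=\bar h(Y_1|W)-\phi(M_1),\qquad u_2=\bar h(Y_2|W)-\phi(M_2),\qquad u_3=\bar h(G|W)-\phi(M_1+s).$$

*Step 1: the state-free converse with its slack.* Let $\ell_1=\|Y_1-K\|^2$ and $\ell_2=\|Y_2\|^2$. Put
$$d_j=\phi(L_j)+\frac{\ell_j-L_j}{2L_j}-\bar h(Y_j)\ \ge\ \phi(\ell_j)-\bar h(Y_j)\ \ge0.$$
By degradedness, for $j=1,2$,
$$\bar I(W;Y_2)\le\bar I(W;Y_j)=C(0,R_1)+\frac{\ell_j-L_j}{2L_j}-d_j-u_j.\tag{9}$$

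Orthogonality gives $\|Y_1\|^2=\ell_1+\|K\|^2$ and $\ell_2=\ell_1+\|K+X_2\|^2+\Delta$. We also have the identity
$$\frac{a_1}{a}\|K+X_2\|^2=\|K\|^2+\theta\|X_2\|^2-\frac{\|K-\theta X_2\|^2}{1+\theta}.$$
The source's power constraint gives
$$\|Y_1\|^2\le L_1+a_1^2+2\langle A,S\rangle-Q.\tag{10}$$
Average (9) with weights $\lambda,1-\lambda$, and use these relations together with (3). The result is
$$\Lambda\ge\frac{\mu Q}2-\mu\langle A,S\rangle+\lambda u_1+(1-\lambda)u_2+\mathcal D,\tag{11}$$
where
$$\mathcal D=\lambda d_1+(1-\lambda)d_2+\frac{\mu\theta}2\big(P_2-\|X_2\|^2\big)+\frac{\mu\|K-\theta X_2\|^2}{2(1+\theta)}.$$
All four terms of $\mathcal D$ are nonnegative.

*Step 2: entropy along added noise.* Take $Q$ so small that $s>\Delta$. Conditionally on each value of $W$, concavity in (F1) gives
$$\mathsf N(Y_2)\ge(1-\Delta/s)\,\mathsf N(T)+(\Delta/s)\,\mathsf N(G).$$
Divide by $M_2$, use concavity of the logarithm, and average over $W$. This gives $u_2\ge\zeta u_1+(1-\zeta)u_3$, with $\zeta=(1-\Delta/s)M_1/M_2$. By (3),
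$$\lambda u_1+(1-\lambda)u_2\ge w'u_1+(1-w')u_3,\qquad w'=\lambda+(1-\lambda)\zeta=w-O(\sqrt Q).\tag{12}$$

*Step 3: correlation with the state.* Since the code is good and $W_1$ is independent of $(W,S)$,
$$\bar h(T|W,S)\ge\bar I(W_1;Y_1)+\phi(N_1)\ge\phi(M_1)-Q^2.$$
By (F1), $\bar h(G|W,S)\ge\phi(M_1+s)-Q^2$. Therefore
$$0\le\bar I(S;W,Y_1)\le u_1+Q^2,\qquad0\le\bar I(S;\Omega)\le u_3+Q^2.$$

For any random variable $U$, the Gaussian rate-distortion bound gives $\|\mathbb E[S|U]\|^2\le2Q\bar I(S;U)$. Put
$$x=\|\mathbb E[S|\Omega]\|,\qquad y=\|\mathbb E[S|W,Y_1]-\mathbb E[S|\Omega]\|,\qquad\xi=\|Y_1-\mathbb E[Y_1|\Omega]\|^2.$$
As $G$ is a degraded version of $Y_1$, we have $\mathbb E[S|W,Y_1]=\mathbb E[S|\Omega,Y_1]$. Orthogonality and Cauchy–Schwarz then give
$$x^2\le2Q(u_3+Q^2),\qquad x^2+y^2\le2Q(u_1+Q^2),\tag{13}$$
$$\langle A,S\rangle=\langle Y_1,S\rangle\le x\sqrt{\|Y_1\|^2-\xi}+y\sqrt\xi.\tag{14}$$

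The norm $\|Y_1\|$ is bounded, so $\langle A,S\rangle\le O\big(\sqrt{Q(u_1+Q^2)}\big)$. Inserting this and (12) into (11), and using $\Lambda\le O(Q)$, yields
$$|u_1|,\ |u_3|,\ \mathcal D=O(Q),\qquad\langle A,S\rangle\le O(Q).\tag{15}$$

By (13), $w'u_1+(1-w')u_3\ge(x^2+w'y^2)/(2Q)-Q^2$. Insert this and (14) into (11), and minimize over $x$ and $y$:
$$\Lambda\ge\frac{\mu Q}2-\frac{\mu^2Q}2\Big[\|Y_1\|^2+\Big(\frac1{w'}-1\Big)\xi\Big]-Q^2.$$
Using (10), (15), $1/\mu=L_1/w$ and (4), we obtain
$$\Lambda\ge\kappa(\xi-M_1)\,Q-O(Q^{3/2}).\tag{16}$$

*Step 4: relating $\xi$ to $v$.* Let $\bar T=\mathbb E[T|\Omega]$. Apply (F2) for each value of $W$, and then Jensen's inequality:
$$\|T-\bar T\|^2\le s-\frac{s^2e^{-2u_3}}{M_1+s}\le M_1+2s|u_3|.$$
On the other hand,
$$\bar h(T|\Omega)=\bar h(T|W)+\phi(s)-\bar h(G|W)\ge\phi(M_1)-O(\sqrt Q).$$
By (15) and the Gaussian entropy bound, these two estimates imply
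$$\|T-\bar T\|^2=M_1+O(\sqrt Q).\tag{17}$$

Now apply (F4) to $T$, with $\mathcal F_i=\sigma(\Omega,T^{i-1})$ and $p=\bar T$. Since $X_{2,i}$ is $\mathcal F_i$-measurable,
$$\langle T-\bar T,X_2\rangle=\langle\hat T-\bar T,X_2\rangle=O(Q^{1/4}).\tag{18}$$
As $Y_1=T-X_2$, it follows that
$$\xi=\|T-\bar T\|^2+v-2\langle T-\bar T,X_2\rangle=M_1+v+O(Q^{1/4}).$$
Substitute this into (16), and use $C(0,R_1)-C(Q,R_1)\ge\Lambda-Q^2$. ∎

### C. Proof of Lemma 4

We keep the notation of Section VI-B.

*The general bound.* We have $d_2\ge\frac12[\ell_2/L_2-1-\log(\ell_2/L_2)]$. So $\mathcal D=O(Q)$ implies
$$\ell_2=L_2+O(\sqrt Q),\qquad\|X_2\|^2=P_2+O(Q),\qquad\|K-\theta X_2\|=O(\sqrt Q).\tag{19}$$
By (17)–(19),
$$\|\bar T\|^2=\ell_2-\Delta-\|T-\bar T\|^2=P+O(\sqrt Q),$$
$$\langle\bar T,X_2\rangle=\langle K+X_2,X_2\rangle+O(Q^{1/4})=aa_2+O(Q^{1/4}).$$
Hence
$$v\le\Big\|X_2-\frac{aa_2}P\bar T\Big\|^2=\frac{P_2B}P+O(Q^{1/4}).$$

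*The case $R_1=0$.* Now $M_1=N_1$. Put $\delta=Q^{1/6}$, so that $\sqrt Q=\delta^3$.

*Step 1: $\Omega$ nearly determines $A+X_2$.* Since $\bar h(T|W,A)=\phi(N_1)$,
$$\bar h(T|\Omega,A)\ge\phi(N_1)+\phi(s)-\bar h(G|W)\ge\phi(N_1)-O(\delta^3).\tag{20}$$
Apply (F4) to $T$ with $\mathcal F_i=\sigma(\Omega,A,T^{i-1})$ and two predictors. The first is $\bar T$, whose error is given by (17). The second is $A+X_2$, whose error is $\|Z_1\|^2=N_1$. Both are close to the same conditional mean, so
$$\|A+X_2-\bar T\|^2=O(\delta^3).\tag{21}$$

*Step 2: two coupled runs.* The average divergence per coordinate of $P_{T|\Omega,A}$ from $\mathcal N(\bar T,N_1I)$ equals
$$\phi(N_1)-\bar h(T|\Omega,A)+\frac{\|T-\bar T\|^2-N_1}{2N_1}.$$
By (17) and (20), this is $O(\delta^3)$. By (F3), we can therefore adjoin $Z\sim\mathcal N(0,N_1I)$, independent of $(\Omega,A)$, such that $\|T-\bar T-Z\|^2=O(\delta^3)$.

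Construct two runs that share $\Omega$, as follows.

1. Given $\Omega$, draw $A$ and $A'$ independently from $P_{A|\Omega}$.
2. Independently, draw jointly Gaussian $Z,Z'\sim\mathcal N(0,N_1I)$ with cross-covariance $(1-\delta)N_1I$.
3. Draw $T$ given $(\Omega,A,Z)$ and $T'$ given $(\Omega,A',Z')$, independently, from the kernel $P_{T|\Omega,A,Z}$.

Each run has the original law, and the construction is symmetric. The vectors $K$ and $X_2$ are strictly causal functions of $T$. Let $K'$ and $X_2'$ be the same functions of $T'$.

The triangle inequality gives
$$\|T-T'\|\le\sqrt{2\delta N_1}+O(\delta^{3/2})=\sqrt{2\delta N_1}\,(1+O(\delta)).\tag{22}$$
Given $(\Omega,A',Z)$, the vectors $T$ and $T'$ are independent. Given $(\Omega,A')$, the chain $Z\to Z'\to T'$ is Markov. Therefore, by (20),
$$\begin{aligned}\bar h(T'|T)&\ge\bar h(T'|\Omega,A',Z)\ge\bar h(T'|\Omega,A')-\bar I(Z;Z')\\&\ge\phi\big(N_1\delta(2-\delta)\big)-O(\delta^3)\ge\phi\big(\|T-T'\|^2\big)-O(\delta).\end{aligned}\tag{23}$$

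*Step 3: the relay acts alike in both runs.* Let $\mathcal F_i=\sigma(T^{i-1},T'^{\,i-1})$. The chain rule gives
$$\bar h(T)+\bar h(T'|T)=\frac1n\sum_i\big[h(T_i|\mathcal F_i)+h(T_i'|T_i,\mathcal F_i)\big]\le\frac1n\sum_ih(T_i|\mathcal F_i)+\phi\big(\|T-T'\|^2\big).$$
By (23) and $\bar h(T)\ge\phi(\ell_1)-d_1$, it follows that
$$\frac1n\sum_ih(T_i|\mathcal F_i)\ge\phi(\ell_1)-O(\delta).$$

The predictor $K+X_2$ of $T$ has error exactly $\ell_1$, which is bounded. So (F4) gives $\|K+X_2-\hat T\|^2=O(\delta)$, where $\hat T_i=\mathbb E[T_i|\mathcal F_i]$. By symmetry, the same holds for the primed run, with the same $\mathcal F_i$. Also $\|\hat T-\hat T'\|\le\|T-T'\|=O(\sqrt\delta)$ by (22). Hence
$$\|(K+X_2)-(K'+X_2')\|^2=O(\delta).$$
By (19), this implies $\|X_2-X_2'\|^2=O(\delta)$.

The two runs share $\bar T$, so (21) now gives $\|A-A'\|^2=O(\delta)$. Since $A$ and $A'$ are conditionally i.i.d. given $\Omega$,
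$$\|A-\mathbb E[A|\Omega]\|^2=\tfrac12\|A-A'\|^2=O(\delta).$$
Using (21) once more,
$$v\le\big\|X_2-(\bar T-\mathbb E[A|\Omega])\big\|^2=O(\delta)=O(Q^{1/6}).\qquad∎$$

## References

[1] A. Zaidi and L. Vandendorpe, "Rate regions for the partially-cooperative relay broadcast channel with non-causal side information," *Proc. IEEE ISIT*, 2007. arXiv:0709.0518.

[2] Y. Liang and V. V. Veeravalli, "Cooperative relay broadcast channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007. arXiv:cs/0605016.

[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[4] S. Kotagiri and J. N. Laneman, "Achievable rates for multiple access channels with state information known at one encoder," *Proc. Allerton Conf.*, 2004.

[5] A. Zaidi and L. Vandendorpe, "Bounds on the capacity of the relay channel with states at the source," arXiv:0809.1208.

[6] A. Zaidi, S. Shamai, P. Piantanida and L. Vandendorpe, "Bounds on the capacity of the relay channel with noncausal state at source," *IEEE Trans. Inf. Theory*, vol. 59, 2013. Numbering follows arXiv:1104.1057.

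[7] I. B. Gattegno, H. H. Permuter, S. Shamai and A. Özgür, "Cooperative binning for semi-deterministic channels with non-causal state information," arXiv:1703.08099.

[8] S. H. Lim, K. T. Kim and Y.-H. Kim, "Distributed decode-forward for relay networks," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[9] F. M. J. Willems, *Informationtheoretical Results for the Discrete Memoryless Multiple Access Channel*, doctoral dissertation, Leuven, 1982.

[10] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[11] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[12] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[13] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

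[14] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

[15] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inform. Control*, vol. 2, 1959.
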